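# Averaging Methods for Minimax Optimal Federated Reinforcement Learning with Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that each play $K$ episodes of the same linear Markov decision process, with dimension $d$ and horizon $H$, and cooperate through a server. Existing methods synchronize trajectories or $d\times d$ Gram matrices. We show that averaging $d$-dimensional least squares solutions is enough. Our polynomial time algorithm has regret $\tilde O(d\sqrt{H^3MK}+Md^5H^9)$, and each agent exchanges $\tilde O(dH)$ bits over the entire run. The leading term is the minimax regret of a single learner that sees all the data. We also prove that $\tilde\Omega(dH)$ bits per agent are necessary. For large $M$ and $K$, this determines the communication cost of minimax optimal learning up to logarithmic factors.

## 1 Introduction

We study how much communication is needed for cooperative exploration in linear Markov decision processes (MDPs). A policy in this model is described by $H$ vectors in $\mathbb R^d$. The confidence sets that guide exploration are described by $H$ matrices of size $d\times d$. The question is whether agents must share the matrices in order to learn as fast as they could with pooled data.

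A natural alternative is for each agent to fit a value function to its own data and for the server to average the fits. This can fail in three ways. The bias due to regularization does not average out. Neither does the bias due to adaptive data collection. Finally, once these biases are removed, a single agent that has barely explored some direction can spoil the average in that direction. We resolve all three problems without communicating any measure of uncertainty.

### 1.1 Previous Work and Our Contributions

For a single agent playing $T$ episodes, Jin et al. (2020) obtained regret $\tilde O(\sqrt{d^3H^4T})$. He et al. (2023) and Agarwal et al. (2023) improved this to $\tilde O(d\sqrt{H^3T}+\mathrm{poly}(d,H))$, which matches the lower bound of Zhou et al. (2021).

Cooperative linear MDPs were studied by Dubey & Pentland (2021), Min et al. (2023) and Hsu et al. (2024), with regret $\tilde O(\sqrt{d^3H^4MK})$. Liang et al. (2026) obtained communication logarithmic in the number of episodes. To our knowledge, no existing method for this problem attains the minimax regret, and none obtains $\sqrt{MK}$ regret with $o(d^2)$ bits per agent.

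More is known for bandits. Wang et al. (2020) obtained communication nearly linear in $d$ for a fixed action set. Amani et al. (2023) did so for contexts from a known distribution, and proved a matching lower bound. Yang et al. (2026) compress the Gram matrices by sketching. In an MDP, the distribution of the features depends on the policy and on the unknown transitions, so agents cannot compute a common design in advance.

Our main result, Theorem 2, attains the minimax regret with $\tilde O(dH)$ bits per agent. Theorem 3 shows that this amount is necessary. We assume synchronous agents and i.i.d. initial states, whereas some of the works above allow asynchronous agents or adversarial initial states.

We use several known techniques:

- Reducing the local regularization before averaging appears in Zhang et al. (2015) and Bartan & Pilanci (2020).
- Trading coverage against estimated suboptimality follows Agarwal et al. (2014) and Simchi-Levi & Xu (2022).
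- Exploring through a first order regret bound is due to Wagenmaker et al. (2022). Our implementation uses weights as in Zhou & Gu (2022) and monotone, rarely updated value functions as in He et al. (2023).
- Replaying a planner's policies to get non-adaptive data appears in Zanette et al. (2021).

The main new step is to show that agents who explore independently all dominate one deterministic matrix, and that this matrix covers every nearly optimal policy. The matrix is used only in the analysis, so it is never sent.

### 1.2 Paper Organization

Section 2 gives the model and standard tools. Section 3 describes the exploration that each agent performs alone. Section 4 bounds the error of averaged least squares (Theorem 1). Section 5 presents the full algorithm and its regret (Theorem 2), and Section 6 gives the lower bound (Theorem 3). All proofs are in Section 8.

## 2 Preliminaries

### 2.1 Problem Setup and Notation

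The state space is arbitrary and the action set $\mathcal A$ is finite. We write $x=(s,a)$. A known feature map satisfies $\|\phi(x)\|_2\le1$. At step $h$, the agent observes a reward $\tilde r\in[0,1]$ with mean $r_h(x)$ and a next state $s'\sim P_h(\cdot|x)$, where

$$r_h(x)=\langle\phi(x),\theta_h\rangle,\qquad P_h(\cdot|x)=\langle\phi(x),\mu_h(\cdot)\rangle .$$

As usual, $\|\theta_h\|_2\le\sqrt d$ and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$. Initial states are drawn independently from a fixed unknown distribution.

Policies are Markov, and $\mathbb E_\pi$ is the expectation over a trajectory $(x_1,\dots,x_H)$ of $\pi$. We write $P_hV(x)=\mathbb E[V(s')|x]$. With $Q^*_h,V^*_h$ the optimal value functions, the gaps and the suboptimality of a policy are

$$g_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad \mathcal R(\pi)=\mathbb E_\pi\sum_h g_h(x_h)=\mathbb E[V_1^*(s_1)-V_1^\pi(s_1)].$$

The agents play in parallel and can exchange messages with the server between episodes. If agent $m$ uses $\pi_{m,k}$ in episode $k$, the regret is $\mathrm{Reg}=\mathbb E\sum_{m,k}\mathcal R(\pi_{m,k})$.

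We write $\|z\|_A^2=z^TAz$, and $[\,\cdot\,]_a^b$ for clipping to $[a,b]$.

### 2.2 Parameters and Standard Inequalities

Let $\iota=C_0\log(2dHMK)$ for a large absolute constant $C_0$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $C_0$. A quantity is *polynomial* if it is at most a fixed power of $dHMK\iota$. For large $C_0$, every term of the form $O(\log(\text{polynomial}))$ below is at most $\iota$. *With high probability* (w.h.p.) means that the failure probability is at most a polynomial times $e^{-\iota}$. We set

$$\lambda=\frac1{MH^2},\qquad B=12d\iota,\qquad \beta^2=d^3H\iota^2,\qquad L=\lceil32\iota\rceil,\qquad n_0=\lceil d^5H^8\iota^7\rceil .$$

We use Bernstein's inequality and the following standard facts. Here $\mathbb E_i$ conditions on the past before time $i$.

**(F1)** For martingale differences with $|X_i|\le1$, with probability at least $1-e^{-N}$ we have $\sum_{i\le t}X_i\le\sum_{i\le t}\mathbb E_iX_i^2+N$ for all $t$.

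**(F2)** For adapted $Y_i\in[0,R]$, w.h.p. $\sum Y_i\le2\sum\mathbb E_iY_i+R\iota$ and $\sum\mathbb E_iY_i\le2\sum Y_i+2R\iota$.

**(F3)** (Abbasi-Yadkori et al., 2011) If $A_1\succ0$ and $A_{t+1}=A_t+a_ta_t^T$, then $\sum_{t\le n}\min\{1,\|a_t\|^2_{A_t^{-1}}\}\le2\log(\det A_{n+1}/\det A_1)$. Also, $0\prec A\preceq A'$ and $\det A'\le2\det A$ imply $A'\preceq2A$.

**(F4)** (Tropp, 2012) If $Y_1,\dots,Y_L$ are independent $d\times d$ matrices with $0\preceq Y_j\preceq I$ and $\mathbb EY_j=I/2$, then $\sum_jY_j\succeq(L/4)I$ with probability at least $1-de^{-L/16}$.

## 3 Local Exploration

This section describes a routine that uses no communication. Its inputs are a length $n$ with $n_0\le n\le K$, estimated gaps $\hat g_h\ge0$ with $\min_a\hat g_h(s,a)=0$ for every $s$, and variance proxies $\omega_h(x)\in[H,H^2]$.

Let $\hat{\mathcal R}(\pi)=\mathbb E_\pi\sum_h\hat g_h(x_h)$ and $\tau=n/(dH\iota)$. Define

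$$\psi(x;\Lambda)=\min\Big\{H,\ \sqrt{d\iota/M}\,\|\phi(x)\|_{\Lambda^{-1}}\Big\},$$

$$\rho_h(x;\Lambda)=\max\Big\{\omega_h(x),\ \min\{H^2,\tau\|\phi(x)\|^2_{\Lambda^{-1}}\},\ B\|\phi(x)\|^2_{\Lambda^{-1}}\Big\}.$$

The function $\psi$ is the error we would expect after averaging $M$ regressions with Gram matrix $\Lambda$. Samples will receive weight $1/\rho_h$. The last two terms in $\rho_h$ limit the influence of any one sample.

Algorithm 1 is an optimistic method that treats $\psi$ as a reward and $\hat g$ as a cost. It plays each policy twice and never uses the second episode for planning.

> **Algorithm 1: Local Exploration**
>
> **Input:** $n,\hat g,\omega$. Set $\Lambda_{1,h}=\lambda I$, $\Gamma_{1,h}=I$, $U_h\equiv1$, $J_{H+1}\equiv0$ and $c_h=\hat g_h/(16H^2)$.
>
> **For** $t=1,\dots,n$:
>
> 1. If $t=1$, or some $\det\Lambda_{t,h}$ or $\det\Gamma_{t,h}$ has more than doubled since the last plan, make a new plan. For $h=H,\dots,1$, set
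> $$\hat v=\Gamma_{t,h}^{-1}\sum_{i<t}\phi(x_{i,h})J_{h+1}(s_{i,h+1})/\sigma_{i,h},\qquad u_h=\psi(\cdot\,;\Lambda_{t,h})/H^2,$$
> $$U_h\leftarrow\min\big\{U_h,\ (\langle\phi,\hat v\rangle+\beta\|\phi\|_{\Gamma_{t,h}^{-1}})_+\big\},\qquad J_h(s)=\min\big\{1,\ \max_a(u_h-c_h+U_h)(s,a)\big\}.$$
> 2. Let $\pi_t$ be greedy for $u_h-c_h+U_h$, with a fixed rule for ties. Use $\pi_t$ to play a *planning episode* $(x_{t,h})_h$ and a *held-out episode* $(x'_{t,h})_h$.
> 3. For each $h$, with $\phi=\phi(x_{t,h})$, set
> $$\sigma_{t,h}=\max\{U_h(x_{t,h}),\ \beta\|\phi\|_{\Gamma_{t,h}^{-1}},\ 1/n\},$$
> $$\Gamma_{t+1,h}=\Gamma_{t,h}+\frac{\phi\phi^T}{\sigma_{t,h}},\qquad \Lambda_{t+1,h}=\Lambda_{t,h}+\frac{\phi\phi^T}{\rho_h(x_{t,h};\Lambda_{t,h})}.$$
>
> **Return** the held-out episodes and the numbers $\rho'_{t,h}=\rho_h(x'_{t,h};\Lambda_{t,h})$.

The final planning and held-out Gram matrices are

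$$\Lambda_h=\Lambda_{n+1,h},\qquad \Lambda'_h=\lambda I+\sum_t\phi(x'_{t,h})\phi(x'_{t,h})^T/\rho'_{t,h}.$$

**Lemma 1 (Coverage and Cost).** *Let $\Omega\ge\sup_\pi\mathbb E_\pi\sum_h\omega_h(x_h)$. There is an absolute constant $C_1\ge1$ such that, with*

$$\eta=\eta(n,\Omega)=C_1\Big(d\iota\sqrt{\frac{H\Omega}{Mn}}+\frac{d^4H^5\iota^3}{n}\Big),$$

*the following hold w.h.p.:*

*(i) $\mathbb E_\pi\sum_h\psi(x_h;\Lambda_h)\le\eta+\hat{\mathcal R}(\pi)/16$ for every $\pi$;*

*(ii) $\frac1n\sum_t\hat{\mathcal R}(\pi_t)\le16\eta$.*

*Remark:* The agent learns how to explore from its own data alone, yet the price for this is only the $1/n$ term. A price of order $1/\sqrt n$ would cancel the benefit of cooperation.

**Lemma 2.** *W.h.p., $\Lambda'_h\succeq\Lambda_h/8$ for every $h$.*

## 4 Averaging for Weighted Least Squares

Each agent now performs $L$ independent runs of Algorithm 1, and all agents use the same inputs.

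Fix $h$. A *response* is a function $y(\tilde r,s')\in[0,H]$ such that $\mathbb E[y|x]=\langle\phi(x),w_y\rangle$ with $\|w_y\|_2\le H\sqrt d$. Let $\mathcal D_m$ index the $Ln$ held-out samples of agent $m$ at step $h$. Sample $i$ has feature $\phi_i=\phi(x_i)$, response $y_i$, and a number $\rho_i$ returned by Algorithm 1. The agent computes

$$G_m=L\lambda I+\sum_{i\in\mathcal D_m}\frac{\phi_i\phi_i^T}{\rho_i},\qquad \hat w_m=G_m^{-1}\sum_{i\in\mathcal D_m}\frac{\phi_iy_i}{\rho_i}.$$

It sends $\hat w_m$ with coordinates rounded to multiples of $1/(MK)$. The server averages these vectors, rounds in the same way, and broadcasts the result, which we denote by $\mathrm{Avg}_h(y)$.

The variance of this average depends on all the matrices $G_m^{-1}$, so every agent must cover the relevant directions. The next lemma provides a common lower bound.

**Lemma 3 (Matrix Median).** *Let $\Lambda$ be a random matrix with $aI\preceq\Lambda\preceq bI$, where $a>0$. There is a deterministic $\Lambda^\star$ with $aI\preceq\Lambda^\star\preceq bI$ such that*

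*(i) $\psi(x;\Lambda^\star)\le2\,\mathbb E\psi(x;\Lambda)$ for every $x$;*

*(ii) a sum of $L$ independent copies of $\Lambda$ dominates $(L/4)\Lambda^\star$ with probability at least $1-de^{-L/16}$.*

The matrix $\Lambda^\star$ solves a fixed point equation of the kind that defines operator means (Pálfia, 2016).

Apply the lemma to the law of $\Lambda_h$ to obtain $\Lambda_h^\star$, and put $\bar e_h(x)=\psi(x;\Lambda^\star_h)$. This function is determined by the MDP and the inputs of Algorithm 1.

Call sample $i$ *noisy* for $y$ if $\mathrm{Var}(y|x_i)>7\rho_i$. Call $y$ *admissible* if at most $M\tau/H$ of the $MLn$ samples at step $h$ are noisy for it.

**Theorem 1 (Error of the Average).**

*(i) For every $\pi$, $\ \mathbb E_\pi\sum_h\bar e_h(x_h)\le3\eta+\hat{\mathcal R}(\pi)/8$.*

*(ii) Fix $h$ and a family of at most $e^{d\iota}$ responses. W.h.p., every admissible $y$ in the family satisfies*

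$$|\langle\phi(x),\mathrm{Avg}_h(y)-w_y\rangle|\le\sqrt{d\iota/M}\,\|\phi(x)\|_{(\Lambda_h^\star)^{-1}}\quad\text{for all }x.$$

## 5 Federated Value Iteration

The full method alternates local exploration with averaged value iteration. The variance proxies are estimated once, in the first phase.

> **Algorithm 2: Federated Value Iteration by Averaging**
>
> Set $\hat g_h\equiv0$ and $\omega_h\equiv H^2$. **For** $\ell=0,1,\dots$, stopping when each agent has played $K$ episodes:
>
> 1. Each agent runs Algorithm 1 independently $L$ times with input $(n_\ell,\hat g,\omega)$, where $n_\ell=2^\ell n_0$.
> 2. Set $V_{H+1}\equiv0$. For $h=H,\dots,1$, using only the data of this phase, compute
> $$w_h=\mathrm{Avg}_h(\tilde r+V_{h+1}(s')),\quad Q_h=[\langle\phi,w_h\rangle]_0^{H-h+1},\quad V_h=\max_aQ_h,\quad \hat g_h=V_h-Q_h .$$
> 3. If $\ell=0$, compute $w'_h=\mathrm{Avg}_h(V_{h+1}(s'))$ and $w''_h=\mathrm{Avg}_h(V_{h+1}(s')^2/H)$. For all later phases, set
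> $$\omega_h=\Big[H\,[\langle\phi,w''_h\rangle]_0^H-\big([\langle\phi,w'_h\rangle]_0^H\big)^2\Big]_H^{H^2}.$$

**Theorem 2 (Regret and Communication).** *For every linear MDP and all $M$ and $K$, Algorithm 2 satisfies*

$$\mathrm{Reg}=O\big(d\sqrt{H^3MK}\,\iota^{3/2}+Md^5H^9\iota^8\big).$$

*Each agent sends and receives $O(dH\log K\,\log(2HMK))$ bits in total, in $O(H\log K)$ rounds. The running time is polynomial in $d,H,M,K$ and $|\mathcal A|$.*

*Remark:* One learner can simulate all the agents in $MK$ episodes. Hence the $\Omega(d\sqrt{H^3MK})$ lower bound of Zhou et al. (2021) applies even with unlimited communication. Theorem 2 matches it up to logarithmic factors once $K\ge Md^8H^{15}$. Neither the regret nor the communication depends on the number of states or actions.

## 6 Communication Lower Bound

The following bound holds even when the server knows the MDP.

**Theorem 3.** *Let $K\ge d\ge2$. Suppose that the full record of what each agent receives, including arrival times, takes at most $2^b$ values, where $b\le dH/96$. Then there is a linear MDP with two actions on which*

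$$\mathrm{Reg}\ge MH\sqrt{dK}/40 .$$

This regret is linear in $M$. It exceeds the bound of Theorem 2 when $M\gg dH\iota^3$ and $K\gg d^9H^{16}\iota^{16}$. In that regime, protocols with a fixed message schedule need $\Omega(dH)$ bits per agent. If timing may carry information, then $b_0$ bits give at most $(O(KH))^{b_0}$ records, so $\Omega(dH/\log(2KH))$ bits are needed.

## 7 Conclusion

We have shown that agents in a linear MDP can attain the minimax regret of pooled learning while each communicates about as much as it takes to describe one policy. Substantially less communication does not suffice. We have not optimized the powers of $d$ and $H$ in the additive term. Our analysis needs the agents' runs to be identically distributed, and it leaves open the cases of heterogeneous agents and adversarial initial states.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

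Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

Agarwal, A., Jin, Y., and Zhang, T. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

Amani, S., Lattimore, T., György, A., and Yang, L. Distributed contextual linear bandits with minimax optimal communication cost. *ICML*, 2023.

Bartan, B. and Pilanci, M. Distributed averaging methods for randomized second order optimization. arXiv:2002.06540, 2020.

Dubey, A. and Pentland, A. Provably efficient cooperative multi-agent reinforcement learning with function approximation. arXiv:2103.04972, 2021.

He, J., Zhao, H., Zhou, D., and Gu, Q. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

Hsu, H.-L., Wang, W., Pajic, M., and Xu, P. Randomized exploration in cooperative multi-agent reinforcement learning. *NeurIPS*, 2024.

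Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Liang, Z., Zhang, H., and Xue, L. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.

Min, Y., He, J., Wang, T., and Gu, Q. Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. *ICML*, 2023.

Pálfia, M. Operator means of probability measures and generalized Karcher equations. *Advances in Mathematics*, 2016.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

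Wagenmaker, A., Chen, Y., Simchowitz, M., Du, S., and Jamieson, K. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.

Wang, Y., Hu, J., Chen, X., and Wang, L. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

Yang, H., Xie, H., Liu, X., and Lian, D. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.

Zanette, A., Dong, K., Lee, J., and Brunskill, E. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

Zhang, Y., Duchi, J., and Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR*, 2015.

Zhou, D. and Gu, Q. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

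## 8 Supplementary File

### 8.1 Proofs of Lemmas in Section 3

**Proof of Lemma 1.** We have $I\preceq\Gamma_{t,h}\preceq(1+n^2)I$ and $\lambda I\preceq\Lambda_{t,h}\preceq(\lambda+n)I$. So there are at most $dH\iota$ plans, and each sum in (F3) is at most $d\iota$.

Every state has an action of zero cost, so $J_h\in[0,1]$. The functions $u_h$, $U_h$ and $J_h$ do not increase from one plan to the next. A subscript $t$ denotes the versions used in round $t$.

*Step 1: Confidence bounds.* We claim that w.h.p., at every plan and for every $h$,

$$P_hJ_{h+1}\le U_h\le P_hJ_{h+1}+2\beta\|\phi\|_{\Gamma_{t,h}^{-1}},\tag{1}$$

where $t$ is the round in which the plan is made.

Fix $h$ and omit it from the subscripts. Every possible function $J=J_{h+1}$ is specified by $O(dH\iota)$ vectors and matrices of polynomial norm. It is $\frac12$-Hölder in these parameters, in supremum norm, with a polynomial constant. Therefore the pairs $(J,z)$ with $\|z\|_2\le\beta$ have a net of inverse polynomial mesh whose log-cardinality is $O(d^3H\iota\log(\text{polynomial}))\le\beta^2/16$.

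For each pair in the net, apply (F1) to

$$X_i=\mathbf 1\{|\langle z,\phi_i\rangle|\le\sigma_i\}\,\frac{\langle z,\phi_i\rangle}{\sigma_i}\big(J(s_{i,h+1})-PJ(x_i)\big),\qquad \mathbb E_iX_i^2\le\frac{\langle z,\phi_i\rangle^2\,PJ(x_i)}{\sigma_i^2},$$

with $N=\beta^2/16+\iota$, and take a union bound.

We now use induction over plans. Let $J$ be computed in round $t$. By (1) for earlier plans and by monotonicity, $\sigma_i\ge U_i(x_i)\ge PJ(x_i)$ for $i<t$. Let

$$\xi=\sum_{i<t}\phi_i\big(J(s_{i,h+1})-PJ(x_i)\big)/\sigma_i .$$

If $\|z\|_{\Gamma_t}=\beta/2$, then $|\langle z,\phi_i\rangle|\le\frac\beta2\|\phi_i\|_{\Gamma_i^{-1}}\le\sigma_i/2$. Since $\sigma_i\ge1/n$, all indicators equal one at the nearest point of the net. For a fine enough mesh, passing to that point changes the inequality in (F1) by at most $1$. Thus

$$\langle z,\xi\rangle\le\|z\|_{\Gamma_t}^2+N+1\le3\beta^2/8,$$

which gives $\|\xi\|_{\Gamma_t^{-1}}\le3\beta/4$.

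Write $PJ=\langle\phi,v\rangle$ with $\|v\|_2\le\sqrt d\le\beta/4$. Then $\|\hat v-v\|_{\Gamma_t}=\|\xi-v\|_{\Gamma_t^{-1}}\le\beta$. The previous $U_h$ is also at least $PJ$, so (1) follows.

*Step 2: Reduction to one quantity.* Let $\epsilon_{t,h}=(U_{t,h}-P_hJ_{t,h+1})_+\in[0,1]$ and

$$X=\sum_t\mathbb E_{\pi_t}\sum_h(u_{t,h}+\epsilon_{t,h})(x_h).$$

Along $\pi_t$ we have $J_{t,h}\le u_{t,h}-c_h+\epsilon_{t,h}+P_hJ_{t,h+1}$. Telescoping from step $1$, and from step $h+1$, gives

$$\sum_t\Big(\mathbb E_{\pi_t}J_{t,1}(s_1)+\mathbb E_{\pi_t}\sum_hc_h(x_h)\Big)\le X,\qquad \sum_t\mathbb E_{\pi_t}U_{t,h}(x_h)\le X.\tag{2}$$

The optimal value for the reward $\psi(\cdot\,;\Lambda_h)/H^2-c_h$ is at most $1$. By (1) and backward induction, it is at most $J_{t,h}$ for every $t$. Since $J$ and $c$ are nonnegative, both claims of the lemma follow from (2) once we show $H^2X\le n\eta$.

*Step 3: Excess optimism.* Let $\nu=\|\phi(x_{t,h})\|_{\Gamma_{t,h}^{-1}}$ and $p=\nu^2/\sigma_{t,h}$. By (1) and the doubling rule, $\epsilon_{t,h}(x_{t,h})\le\min\{1,3\beta\nu\}$.

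If $\sigma_{t,h}=\beta\nu$, then $3\beta\nu=3\beta^2p$. Otherwise $\sigma_{t,h}\le U_{t,h}(x_{t,h})+1/n$, and

$$3\beta\nu=3\beta\sqrt{\sigma_{t,h}\,p}\le\frac{\sigma_{t,h}}{8H}+18H\beta^2p.$$

In all cases,

$$\epsilon_{t,h}(x_{t,h})\le\frac{U_{t,h}(x_{t,h})+1/n}{8H}+18H\beta^2\min\{1,p\}.$$

Summing, and using (F2), (F3) and (2), we get w.h.p.

$$\sum_{t,h}\epsilon_{t,h}(x_{t,h})\le X/4+O(H^2\beta^2d\iota).$$

By (F2) we also have $X\le2\sum_{t,h}(u_{t,h}+\epsilon_{t,h})(x_{t,h})+O(H\iota)$. The doubling rule gives $H^2u_{t,h}\le\sqrt2\,\psi(\cdot\,;\Lambda_{t,h})$. Hence

$$H^2X=O\Big(\sum_{t,h}\psi(x_{t,h};\Lambda_{t,h})+d^4H^5\iota^3\Big).\tag{3}$$

*Step 4: Collected reward.* Now let $\nu=\|\phi(x_{t,h})\|_{\Lambda_{t,h}^{-1}}$, $\rho=\rho_h(x_{t,h};\Lambda_{t,h})$ and $p=\nu^2/\rho\le1/B$. By (F3), $\sum_{t,h}p\le dH\iota$.

At most $BdH\iota$ pairs $(t,h)$ have $\rho=B\nu^2$. Together they contribute at most $BdH^2\iota$ to the sum in (3).

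Every other pair has $\rho=\omega_h(x_{t,h})$ or $\rho=\min\{H^2,\tau\nu^2\}$. In the second case $\tau p\ge1$. So in both cases $\rho\le\omega_h(x_{t,h})+H^2\tau p$. By (F2) and $\Omega\ge H^2$, the sum of $\rho$ over these pairs is w.h.p. at most

$$2n\Omega+H^3\iota+nH^2\le4n\Omega.$$

Since $\nu=\sqrt{p\rho}$, the Cauchy–Schwarz inequality bounds their contribution by $\sqrt{d\iota/M}\,\sqrt{dH\iota\cdot4n\Omega}$. Substituting in (3) gives $H^2X\le n\eta$. ∎

**Proof of Lemma 2.** Fix $h$ and a vector $z$. Let

$$\alpha_t=\min\big\{1,\ B\langle z,\phi(x_{t,h})\rangle^2/\rho_h(x_{t,h};\Lambda_{t,h})\big\},$$

and define $\alpha'_t$ in the same way from $x'_{t,h}$. Given the earlier rounds, these two variables are i.i.d. in $[0,1]$, with some mean $q_t$. By convexity,

$$\mathbb E_t\,e^{\alpha_t/2-2\alpha'_t}\le\exp\big(q_t(e^{1/2}-1)-q_t(1-e^{-2})\big)\le1 .$$

Apply Markov's inequality to the product, and take a union bound over a net of $\{\|z\|_2\le\lambda^{-1/2}\}$ of inverse polynomial mesh. W.h.p., all $z$ in this ball satisfy

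$$\tfrac12\sum_t\alpha_t\le2\sum_t\alpha'_t+3d\iota .$$

Suppose $\|z\|_{\Lambda_h}=1$. Then $\langle z,\phi(x_{t,h})\rangle^2\le\|\phi(x_{t,h})\|^2_{\Lambda_{t,h}^{-1}}$, so the truncation in $\alpha_t$ is inactive and $\sum_t\alpha_t=B(1-\lambda\|z\|_2^2)$. Also $\sum_t\alpha'_t\le B(\|z\|^2_{\Lambda'_h}-\lambda\|z\|_2^2)$. Since $B=12d\iota$, we obtain $1\le4\|z\|_{\Lambda'_h}^2+\frac12$. ∎

### 8.2 Proofs of Theorems in Section 4

**Proof of Lemma 3.** The map $A\mapsto2\,\mathbb E(\Lambda^{-1}+A^{-1})^{-1}$ is continuous and sends the compact convex set $\{aI\preceq A\preceq bI\}$ into itself. By Brouwer's theorem it has a fixed point $\Lambda^\star$. Put

$$F=(\Lambda^\star)^{-1/2}\Lambda(\Lambda^\star)^{-1/2},\qquad Y=(I+F^{-1})^{-1}.$$

Then

$$\mathbb EY=I/2,\qquad0\preceq Y\preceq I,\qquad Y\preceq F,\qquad I-Y=(I+F)^{-1}\preceq F^{-1}.$$

Part (ii) follows from (F4) and $Y\preceq F$.

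For (i), assume $\phi=\phi(x)\ne0$ and let $\kappa=\min\{1,\|\phi\|_{\Lambda^{-1}}/\|\phi\|_{(\Lambda^\star)^{-1}}\}$. If $z$ is the unit vector along $(\Lambda^\star)^{-1/2}\phi$, then

$$\kappa\ge\kappa^2=\min\{1,z^TF^{-1}z\}\ge z^T(I-Y)z.$$

Hence $\mathbb E\kappa\ge1/2$. Finally, $\psi(x;\Lambda)\ge\kappa\,\psi(x;\Lambda^\star)$. ∎

**Proof of Theorem 1.** For (i), fix $\pi$, apply Lemma 3(i), and take the expectation of Lemma 1(i) over the run. The failure event contributes at most $2H^2$ times its probability, which is less than $\eta$. The resulting inequality is deterministic, so it holds for all $\pi$ simultaneously.

For (ii), let $\bar G=\iota\Lambda^\star_h$. The matrix $G_m$ is the sum of $\Lambda'_h$ over the runs of agent $m$. For a sample $i$ from round $t$ of some run, let $\nu_i=\|\phi_i\|_{\Lambda_{t,h}^{-1}}$, using the matrix of that run. By Lemmas 2 and 3(ii), w.h.p.

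$$G_m\succeq\bar G\quad\text{and}\quad\|\phi_i\|^2_{G_m^{-1}}\le8\nu_i^2\qquad\text{for all $m$ and all $i\in\mathcal D_m$}.\tag{4}$$

Condition on all planning episodes and on the step $h$ state-action pairs of all held-out episodes. This determines the weights, the event (4), and the set of admissible responses. The policies do not depend on held-out episodes. Hence, for each fixed $y$, the errors $\varepsilon_i=y_i-\langle\phi_i,w_y\rangle$ are conditionally independent and centered.

Assume (4) and let $y$ be admissible. Before rounding, the error of the average is

$$Z-\frac1M\sum_mL\lambda G_m^{-1}w_y,\qquad\text{where}\quad Z=\frac1M\sum_mG_m^{-1}\sum_{i\in\mathcal D_m}\frac{\phi_i\varepsilon_i}{\rho_i}.$$

Since $G_m\succeq\bar G$ and $G_m\succeq L\lambda I$, the second term has $\bar G$-norm at most $\sqrt{L\lambda}\,\|w_y\|_2=O(\sqrt{d\iota/M})$.

To bound $Z$, fix $z$ with $\|z\|_{\bar G^{-1}}=1$ and let $z_m=G_m^{-1}z$. Then $\|z_m\|_{G_m}\le1$, so $\langle z_m,\phi_i\rangle^2\le8\nu_i^2$. We have

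$$M\langle z,Z\rangle=\sum_m\sum_{i\in\mathcal D_m}\langle z_m,\phi_i\rangle\varepsilon_i/\rho_i.$$

The square of term $i$ is at most $8H^2\nu_i^2/\rho_i^2$. There are two cases.

- If $\rho_i\ge H^2$, this is at most $8/B$, because $\rho_i\ge B\nu_i^2$.
- If $\rho_i<H^2$, then $\rho_i\ge\tau\nu_i^2$ and $\rho_i\ge H$. So it is at most $8H/\tau\le8/B$.

Noisy samples fall in the second case, so their total variance is at most $(8H/\tau)(M\tau/H)=8M$. The other samples have total variance at most $7\sum_m\|z_m\|_{G_m}^2\le7M$.

Apply Bernstein's inequality with a union bound over the family and over a $\frac12$-net of $5^d$ directions $z$. W.h.p.,

$$M\|Z\|_{\bar G}=O\big(\sqrt{Md\iota}+d\iota/\sqrt B\big)=O(\sqrt{Md\iota}).$$

Rounding adds a vector of Euclidean norm at most $\sqrt d/(MK)$, and $\Lambda_h^\star\preceq2KI$. Altogether,

$$\|\mathrm{Avg}_h(y)-w_y\|_{\Lambda_h^\star}=O(\sqrt{d/M})\le\sqrt{d\iota/M}.$$

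The claim follows from the Cauchy–Schwarz inequality. ∎

### 8.3 Proofs of Theorems in Section 5

For the functions computed in one phase, define the Bellman errors $e_h=Q_h-r_h-P_hV_{h+1}$.

**Lemma 4.** *Suppose that functions $\bar e_h\ge0$ satisfy*

$$\mathbb E_\pi\sum_h\bar e_h(x_h)\le\Delta+\mathcal R(\pi)/4\quad\text{for all }\pi.\tag{5}$$

*Define $W_{H+1}=0$ and $W_h=\max_a(\bar e_h-g_h+P_hW_{h+1})$. Then:*

*(i) $W_h\ge0$, and $\mathbb E_\pi W_h(s_h)\le\Delta+\mathcal R(\pi)$ for all $\pi$ and $h$.*

*(ii) If $|e_j|\le\bar e_j$ for all $j\ge h$, then $|V_h-V_h^*|\le W_h$.*

*(iii) If $|e_j|\le\bar e_j$ for all $j$ and $\hat g=V-Q$, then $\hat{\mathcal R}\le\frac54\mathcal R+2\Delta$ and $\mathcal R\le2\hat{\mathcal R}+3\Delta$.*

**Proof.** (i) An optimal action has zero gap, so $W_h\ge0$. Since $W_1$ is the optimal value for the reward $\bar e-g$, (5) gives $\mathbb EW_1(s_1)\le\Delta$. Now sum the inequality $P_jW_{j+1}\le W_j+g_j$ along $\pi$.

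(ii) We have $V_h-V_h^*=\max_a\big(e_h-g_h+P_h(V_{h+1}-V^*_{h+1})\big)$. By backward induction this is at most $W_h$. Evaluating at an optimal action shows that it is at least $-W_h$.

(iii) Let $D=\mathbb E[V_1(s_1)-V_1^*(s_1)]$. Telescoping gives

$$\mathcal R(\pi)+D=\hat{\mathcal R}(\pi)+\mathbb E_\pi\sum_he_h(x_h).$$

Taking $\pi$ greedy for $Q$ shows $D\le\Delta$. Taking $\pi$ optimal shows $D\ge-\Delta$. Hence $|\mathcal R-\hat{\mathcal R}|\le2\Delta+\mathcal R/4$, which implies both bounds. ∎

**Proof of Theorem 2.**

*Communication.* Since $y_i\le H\le\rho_i$, every local solution has norm at most $n/\lambda\le KMH^2$. A rounded coordinate therefore takes $O(\log(2HMK))$ bits. At most $\log_2K$ phases are completed, and each uses at most $3H$ averages. The running time bound is immediate from the two algorithms.

The same count shows that every response used at step $h$ lies in a fixed family of size at most $e^{d\iota}$, indexed by the possible broadcasts $w_{h+1}$. So Theorem 1(ii) applies even though $V_{h+1}$ depends on the data. Since $r_h+P_hV_{h+1}\in[0,H-h+1]$, it gives $|e_h|\le\bar e_h$ whenever $\tilde r+V_{h+1}(s')$ is admissible.

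*Setup for the regret.* Phase $0$ costs at most $2MLn_0H=O(Md^5H^9\iota^8)$. We may therefore assume that it is completed. Every phase that is started then has $Ln_\ell\le K$. We analyze the last phase as if it ran to completion. Define

$$\eta_0=\eta(n_0,H^3),\quad\Delta_0=3\eta_0,\qquad\eta_\ell=\eta(n_\ell,8H^2),\quad\Delta_\ell=3\eta_\ell+\Delta_{\ell-1}/4\quad(\ell\ge1).$$

By the choice of $n_0$, all these numbers are $O(\delta)$, where $\delta=1/(dH^2\iota^{5/2})$.

We prove by induction that, w.h.p., the functions $\bar e_h$ of phase $\ell$ satisfy (5) with $\Delta=\Delta_\ell$, and that $|e_h|\le\bar e_h$. Each phase is analyzed conditionally on the earlier ones.

*Phase 0 and the variance proxies.* Here $\rho_i\ge H^2$, so every response is admissible. Also $\hat{\mathcal R}=0$, so Theorem 1(i) gives $\mathbb E_\pi\sum_h\bar e_h\le\Delta_0$ for every $\pi$. This proves the base case.

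Let $\tilde W_h$ be the optimal value for the reward $\bar e$. Then $|V_h-V_h^*|\le W_h\le\tilde W_h$, and $\mathbb E_\pi\tilde W_h(s_h)\le\mathbb E\tilde W_1(s_1)\le\Delta_0$ for every $\pi$. Write

$$\mathbb V^*_h(x)=\mathrm{Var}(V^*_{h+1}(s')|x),\qquad \zeta_h=\big|\omega_h-\max\{H,\mathbb V^*_h\}\big|.$$

By Theorem 1(ii), the quantity inside the outer clipping in $\omega_h$ is within $3H\bar e_h$ of $\mathrm{Var}(V_{h+1}(s')|x)$. This variance differs from $\mathbb V_h^*$ by the conditional covariance of $V_{h+1}-V^*_{h+1}$ and $V_{h+1}+V^*_{h+1}$, whose absolute value is at most $2HP_h\tilde W_{h+1}$. Therefore

$$\mathbb E_\pi\zeta_h(x_h)\le5H\Delta_0\quad\text{for all $\pi$ and $h$}.\tag{6}$$

Next, $0\le P_hV^*_{h+1}(x)\le V_h^*(s)\le H$. So for every $\pi$,

$$\mathbb E_\pi\sum_h\mathbb V_h^*\le\mathbb E_\pi\sum_h\big((V_h^*)^2-(P_hV^*_{h+1})^2\big)\le2H\,\mathbb E_\pi\sum_h\big(V_h^*-P_hV^*_{h+1}\big)\le2H^2 .$$

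Together with (6), this gives $\mathbb E_\pi\sum_h\omega_h\le H^2+2H^2+5H^2\Delta_0\le8H^2$. Thus $\Omega=8H^2$ is valid in all later phases.

*Phase $\ell\ge1$: coverage and cost.* Apply Lemma 4(iii) to the previous phase. Theorem 1(i) then gives

$$\mathbb E_\pi\sum_h\bar e_h\le3\eta_\ell+\tfrac18\big(\tfrac54\mathcal R(\pi)+2\Delta_{\ell-1}\big)\le\Delta_\ell+\mathcal R(\pi)/4,$$

which is (5). Similarly, Lemma 1(ii) shows that w.h.p. every run satisfies

$$\frac1{n_\ell}\sum_t\mathcal R(\pi_t)\le32\eta_\ell+3\Delta_{\ell-1}.\tag{7}$$

*Phase $\ell\ge1$: admissibility.* With $W$ as in Lemma 4 for the current $\bar e$, define

$$\mathcal N_h=\{x:\ \zeta_h(x)/H+P_hW_{h+1}(x)>1\}.$$

This set is determined before the phase begins. By Markov's inequality, (6) and Lemma 4(i), a policy $\pi$ visits it with probability at most $5\Delta_0+\Delta_\ell+\mathcal R(\pi)$.

By (7) and (F2), w.h.p. every run has $O(n_\ell\delta+\iota)=O(n_\ell\delta)$ held-out samples in $\mathcal N_h$. The total over the $ML$ runs is

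$$O\Big(\frac{Mn_\ell}{dH^2\iota^{3/2}}\Big)\le\frac{Mn_\ell}{dH^2\iota}=\frac{M\tau}{H}.$$

We now use backward induction on $h$. Suppose $|e_j|\le\bar e_j$ for $j>h$. By Lemma 4(ii), $|V_{h+1}-V^*_{h+1}|\le\min\{H,W_{h+1}\}$. For $y=\tilde r+V_{h+1}(s')$ and $x\notin\mathcal N_h$, it follows that

$$\mathrm{Var}(y|x)\le3\big(\tfrac14+\mathbb V_h^*+HP_hW_{h+1}\big)\le3\big(\tfrac14+\omega_h+H\big)\le7\omega_h(x).$$

Since $\rho_i\ge\omega_h(x_i)$, every noisy sample lies in $\mathcal N_h$. Hence $y$ is admissible and $|e_h|\le\bar e_h$. This completes both inductions.

*Summation.* We have $\eta_{j-1}\le2\eta_j$ for $j\ge2$, so $\Delta_{\ell-1}\le12\eta_\ell+4^{1-\ell}\Delta_0$. By (7), the phases $\ell\ge1$ contribute at most

$$\sum_{\ell\ge1}2MLn_\ell(32\eta_\ell+3\Delta_{\ell-1})=O\Big(ML\sum_{\ell\ge1}n_\ell\eta_\ell+MLn_0\Delta_0\Big).$$

The lengths double and $Ln_\ell\le K$, so this is

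$$O\big(d\sqrt{H^3MK}\,\iota^{3/2}+Md^4H^5\iota^5+MLn_0\big).$$

The total failure probability is at most $1/(HMK)$, so failures add at most $1$ to the regret. Adding the cost of phase $0$ proves the theorem. ∎

### 8.4 Proofs of Theorems in Section 6

**Proof of Theorem 3.** Take $S=\lfloor d/2\rfloor\ge d/3$ states, actions $\pm1$, and a distinct standard basis vector as the feature of each pair. At every step the state is uniform, independently of the past.

Draw independent uniform signs $\chi_{s,h}$, and let $\gamma^2=S/(128K)$. At each visit to $(s,h)$, draw $Y\sim\mathrm{Bernoulli}(\frac12+\gamma\chi_{s,h})$. The reward is $Y$ for action $+1$ and $1-Y$ for action $-1$. This is a linear MDP, and action $a$ has gap $\gamma(1-a\chi_{s,h})$.

Fix an agent. Let $\mathcal O$ consist of all its states and variables $Y$, together with its private and shared random seeds. Let $\mathcal T$ be the record of what it receives. Its actions are functions of $(\mathcal O,\mathcal T)$.

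Each $Y$ has Kullback–Leibler divergence at most $4\gamma^2$ from a fair coin. Hence, in nats,

$$I(\chi;\mathcal O,\mathcal T)\le4\gamma^2KH+b\le SH/16 .$$

Let $q_{s,h}=\mathbb E[\chi_{s,h}|\mathcal O,\mathcal T]$. By Pinsker's inequality and the independence of the signs,

$$\sum_{s,h}\mathbb Eq_{s,h}^2\le2\sum_{s,h}I(\chi_{s,h};\mathcal O,\mathcal T)\le SH/8.$$

The number $N_{s,h}$ of visits to $(s,h)$ is $\mathrm{Binomial}(K,1/S)$, so $\mathbb EN_{s,h}^2\le2K^2/S^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{k,h}a_{k,h}\,\chi_{s_{k,h},h}\le\mathbb E\sum_{s,h}N_{s,h}|q_{s,h}|\le\sqrt{\frac{2K^2H}{S}\cdot\frac{SH}{8}}=\frac{KH}2 .$$

The regret of this agent, averaged over $\chi$, is therefore at least $\gamma KH/2\ge H\sqrt{dK}/40$. Summing over the agents and choosing the worst $\chi$ completes the proof. ∎
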